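\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand*\d{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cov}{\operatorname{cov}}

\title{On the direction of frailty bias in current-treatment Cox models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Cox model that includes only the current value of a time-varying treatment is misspecified under all but special forms of unmeasured frailty. Earlier work concluded that its causal interpretation requires an unverifiable absence of treatment-frailty interaction. We ask what the fitted hazard ratio means without this assumption, and find that the answer is determined by the treatment process. If a binary treatment is a Markov process with non-negative serial correlation, then the hazard ratio is conservative under arbitrary frailty: it lies in the smallest interval that contains 1 and the frailty-specific rate ratios. The same holds for the ratio of the logarithms of the extended Kaplan-Meier curves. Conversely, no other binary treatment process has either property. For bounded hazards, the fitted ratio lies between 1 and a weighted average of the frailty-specific ratios, and the no-interaction condition is exactly the case in which it equals that average. When treatment has no carry-over effect, we also characterize the treatment processes for which the direction of the effect is always correct. For every other process, the model can point in the wrong direction even though treatment is randomized and has the same hazard ratio for all individuals. The conditions concern observable treatment decisions only. In a marginal structural Cox model they can be enforced through the numerator of the stabilized weights.
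\end{abstract}

\section{Introduction}

The effect of a time-varying treatment on survival is usually summarized by one number, the hazard ratio from a Cox model \citep{cox} with current treatment as a time-dependent covariate. The same specification underlies the Mantel-Byar test \citep{mantel} and many marginal structural Cox models (Cox MSMs) \citep{hernan00}, and it is often displayed using extended Kaplan-Meier curves \citep{simon,snapinn}. All of these methods compare treated and untreated survivors. If subjects differ in unmeasured frailty, an effective treatment generally makes the two groups differ in frailty as well, even under randomization \citep{hernan10,aalen,martinussen}.

For a treatment fixed at baseline, there is a classical answer to this concern. When an independent prognostic covariate is omitted from a correct Cox model, the estimated treatment effect is biased towards the null \citep{gail,struthers,bretagnolle,henderson}; see \citet{bifenzi} for a recent simulation study. The marginal hazard ratio at a given time may be on the wrong side of 1 \citep{post}, but the overall estimate is conservative. An investigator who reports it can therefore claim that the conditional effect has the same direction and is at least as large.

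For time-varying treatments, the available results are negative. \citet{sjolander} pointed out that frailty makes the marginal hazard depend on past treatment, which undermines the extended Kaplan-Meier curve. \citet{knudsen} developed this argument in continuous time. They linked the validity of current-treatment models to the absence of treatment-frailty interaction on the additive hazard scale, a condition they regard as both unverifiable and implausible. They also showed by example that a well-fitting current-treatment model can give incorrect intervention-specific survival probabilities. This leaves open what the published hazard ratios do tell us. Can the model exaggerate an effect? Can it make a treatment that helps everyone appear harmful? We are not aware of a counterpart of the classical attenuation result for treatments that change over time.

In this paper we show that both errors can occur, and we determine when they are excluded. The relevant Markov property turns out to be that of the \emph{treatment}. Our main result (Theorem~\ref{thm:main}) states that the Cox hazard ratio is conservative under every frailty model if and only if the treatment process is Markov with non-negative serial correlation. The same condition is necessary and sufficient for the extended Kaplan-Meier curves to be conservative. The frailty may be infinite-dimensional, and it may interact with time and treatment in any way. The condition includes baseline treatment, irreversible treatment with staggered initiation, and repeated starting and stopping at calendar-time-dependent rates. It can be checked from data, and in a Cox MSM it is a choice made by the analyst. We further show that the no-interaction condition of \citet{knudsen} is the equality case of an inequality that holds without it (Theorem~\ref{thm:average}), and we find the exact condition under which the direction of an effect without carry-over is preserved (Theorem~\ref{thm:sign}). Our questions parallel those asked about two-way fixed effects regressions by \citet{chaisemartin}, although the source of bias here is the selection of survivors, and the problem is nonlinear.

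Section~\ref{sec:setup} defines the treatment process, the rates and the estimands. Section~\ref{sec:main} contains the characterization and the idea of its proof. Section~\ref{sec:msm} gives the implications for Cox MSMs and relates the Cox score to causal contrasts of survival probabilities. Section~\ref{sec:fail} describes what goes wrong for other treatment processes, and Section~\ref{sec:discussion} discusses the scope of the results. All proofs are in the Appendix.

\section{Notation and preliminaries}
\label{sec:setup}

We first work in a setting without confounding, and return to measured time-varying confounding in Section~\ref{sec:msm}. Follow-up takes place on $[0,\tau]$.

\subsection{The treatment process}

Let $A(t)\in\{0,1\}$ be a right-continuous treatment process with history $\bar A(t)=\{A(s):s<t\}$ and natural filtration $\mathcal F_t$. The frailty $Z$ takes values in an arbitrary measurable space. As in \citet{knudsen}, treatment decisions do not depend on $Z$ given past treatment and survival. We can therefore think of the whole path of $A$ as being drawn independently of $Z$, and observed until death or censoring. Write $\pi_a(t)=P(A(t)=a)$ for the probabilities under this law, and $\pi=\pi_1$.

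\begin{assumption}
\label{ass:treatment}
There is a finite, possibly empty, set $\mathcal T\subset(0,\tau)$ of visit times, outside of which treatment switches with a bounded intensity. Moreover, $0<\pi(t)<1$ for $0<t\le\tau$.
\end{assumption}

This allows for decisions in continuous time, for decisions at scheduled visits, and for all subjects to start untreated.

\begin{definition}[Monotone Markov treatment]
The treatment is \emph{Markov} if $E(A(t)\mid\mathcal F_s)=E(A(t)\mid A(s))$ for all $s<t$. It is \emph{monotone Markov} if, in addition, $\cov(A(s),A(t))\ge0$ for all $s<t$.
\end{definition}

A Markov treatment is described by its initial distribution, starting and stopping intensities $\gamma_{01}(t)$ and $\gamma_{10}(t)$, and a transition matrix at each visit \citep[section II.6]{abgk}. It is monotone exactly when
\[
 d_v=P(A(v)=1\mid A(v-)=1)-P(A(v)=1\mid A(v-)=0)\ge0\qquad\text{for all }v\in\mathcal T,
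\]
because the corresponding difference over an interval $(s,t]$ is $\exp(-\int_s^t(\gamma_{01}+\gamma_{10}))\prod_{v\in(s,t]}d_v$. Monotonicity thus only excludes visits at which the two groups tend to trade places. An irreversible treatment is always monotone Markov, since untreated subjects have only one possible history and treated subjects have only one possible future.

\subsection{Conditional and marginal rates}

Given the treatment path and $Z=z$, the death time $T$ has hazard $\lambda(t\mid\bar A(t),z)$. We take $\lambda(t\mid\bar a(t),z)$ to be also the conditional hazard of the potential outcome $T^{\bar a}$. The censoring time $C$ is conditionally independent of $T$, and has hazard $c_a(t)$ while treatment is $a$. We refer to the distribution of $Z$ together with $\lambda$, $c_0$ and $c_1$ as an \emph{outcome model}.

\begin{assumption}
\label{ass:outcome}
The functions $c_0,c_1$ are bounded, $\lambda(t\mid\bar a(t),z)\le\kappa(z)$ for a function $\kappa$ with $E\kappa(Z)<\infty$, and deaths are observed with positive probability.
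\end{assumption}

Both assumptions are in force throughout. Let $Y(t)=I(T\wedge C>t)$ and define
\begin{align*}
 u_a(t,z)&=P(Y(t)=1,A(t)=a\mid Z=z),\\
 h_a(t,z)&=E\{\lambda(t\mid\bar A(t),z)\mid Y(t)=1,A(t)=a,Z=z\}.
\end{align*}
Thus $h_a$ is the frailty-specific \emph{rate}, which conditions on current treatment only. We say that there is \emph{no carry-over} if $\lambda(t\mid\bar a(t),z)$ depends on $\bar a(t)$ only through $a(t-)$. This is the conditional Markov property of \citet{knudsen}. In that case $h_a(t,z)$ is the hazard that an individual of type $z$ would have under treatment $a$, and $h_1/h_0$ is the individual causal hazard ratio.

The marginal risk sets, event densities, rates and cumulative rates are
\[
 y_a(t)=Eu_a(t,Z),\quad n_a(t)=E\{h_a(t,Z)u_a(t,Z)\},\quad r_a=\frac{n_a}{y_a},\quad R_a(t)=\int_0^tr_a(s)\d s.
\]
We also write $y=y_0+y_1$, $n=n_0+n_1$ and $p=y_1/y$.

\subsection{What the fitted model estimates}

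The population version of the partial likelihood score, evaluated at the hazard ratio $\theta$, is
\begin{equation}
\label{eq:score}
 U(\theta)=\int_0^\tau\{n_1-n\,g_\theta(p)\}\d t=\int_0^\tau\frac{y_0y_1}{y_0+\theta y_1}(r_1-\theta r_0)\d t,
 \qquad g_\theta(p)=\frac{\theta p}{1-p+\theta p}.
\end{equation}
It is continuous and strictly decreasing. Its root $\theta^*$ is the large-sample limit of the estimated hazard ratio, whether or not the model is correct \citep{struthers,linwei}, and we call $\theta^*$ the \emph{Cox hazard ratio}. If deaths occur in only one treatment state, we set $\theta^*$ to $0$ or $\infty$ accordingly. The value $U(1)$ is the limit of the Mantel-Byar statistic divided by the sample size. The extended Kaplan-Meier curve for state $a$ estimates $\exp(-R_a(t))$ \citep{knudsen}, so the ratio of the logarithms of the two curves estimates $R_1(t)/R_0(t)$.

\section{Markov treatment and conservative hazard ratios}
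\label{sec:main}

Suppose that the frailty-specific rate ratios lie in an interval containing 1, that is,
\begin{equation}
\label{eq:range}
 \theta_-h_0(t,z)\le h_1(t,z)\le\theta_+h_0(t,z)\quad\text{for almost all }(t,z),
 \qquad 0<\theta_-\le1\le\theta_+<\infty.
\end{equation}
A conservative summary should lie in the same interval.

\begin{theorem}
\label{thm:main}
For a given law of the treatment process, the following statements are equivalent:
\begin{enumerate}
 \item The treatment is monotone Markov.
 \item In every outcome model, \eqref{eq:range} implies $\theta_-\le\theta^*\le\theta_+$.
 \item In every outcome model, \eqref{eq:range} implies $\theta_-R_0(t)\le R_1(t)\le\theta_+R_0(t)$ for all $t\le\tau$.
\end{enumerate}
Under statement 1, the lower bounds require only the first inequality in \eqref{eq:range}, and the upper bounds only the second.
\end{theorem}

For example, suppose that treatment is monotone Markov, there is no carry-over, and $\theta^*=0.7$. Then the infimum of the individual causal hazard ratios is at most $0.7$. If these ratios are all equal, their common value is at most $0.7$. Neither conclusion requires the marginal hazard to be Markov or the marginal rates to be proportional.

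It is useful to see why the baseline argument does not suffice. If treatment is fixed at baseline and $h_1=\theta h_0$ with $\theta<1$, Jensen's inequality gives $R_1\ge\theta R_0$. The weight $y_0y_1/(y_0+\theta y_1)$ in \eqref{eq:score} is then decreasing, so integration by parts gives $U(\theta)\ge0$. With switching, $\exp(-R_a)$ is no longer the survival function of a fixed group, and the weight can increase. The integrand of \eqref{eq:score} can also be negative for long periods.

We instead measure the frailty imbalance between the risk sets on the scale of the score. Fix $\theta<1$, put $q=1/(1-\theta)$, and define $V(t)\in[0,y_0(t))$ by
\begin{equation}
\label{eq:V}
 \{y_1(t)+V(t)\}^q\{y_0(t)-V(t)\}^{1-q}=E\{u_1(t,Z)^qu_0(t,Z)^{1-q}\}.
\end{equation}
Then $V(t)=0$ exactly when treatment and frailty are independent among those at risk, and in particular $V$ starts at zero. When $h_1\ge\theta h_0$, the integrand of $U(\theta)$ is at least as large as the rate at which deaths change $V$. Censoring can only reduce $V$. The central step, Lemma~\ref{lem:switch}, shows that Markov switching can also only reduce $V$, although it may enlarge the Cox weight. Hence $U(\theta)\ge V(\tau)\ge0$. In the language of \citet{willems}, $V$ is a storage function.

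Keeping track of the remaining term gives a statement that involves an average of the individual effects.

\begin{theorem}
\label{thm:average}
Let the treatment be monotone Markov, let the conditional hazard be bounded, and suppose that $0<\theta^*<1$. With the positive weight $\omega(t,z)$ given in \eqref{eq:omega}, define
\[
 \bar\theta=\frac{\int_0^\tau E\{\omega(t,Z)h_1(t,Z)\}\d t}{\int_0^\tau E\{\omega(t,Z)h_0(t,Z)\}\d t}.
\]
Then $\bar\theta\le\theta^*$. Equality holds if and only if there is no treatment-frailty interaction on the additive scale, meaning that $h_1(t,z)-h_0(t,z)$ is almost everywhere equal to a function of $t$ alone. The case $1<\theta^*<\infty$ follows by exchanging the treatment labels.
\end{theorem}

The numerator and denominator of $\bar\theta$ use the \emph{same} frailty distribution at each time. Without carry-over, $\bar\theta$ therefore compares the hazards of the same individuals under the two treatments, and it is the average of $h_1/h_0$ with weights $\omega h_0$ whenever $h_0>0$. The weights depend on the outcome model, and we do not claim that they can be estimated. The theorem says that interaction always moves the Cox hazard ratio from this causal average towards 1.

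\begin{remark}
\label{rem:sharp}
The bounds are sharp. Fix a monotone Markov treatment and $\theta<1$, and consider models without carry-over in which $h_1=\theta h_0$. Theorem~\ref{thm:main} gives $\theta\le\theta^*\le1$, and every value in $[\theta,1)$ is attained by some such model (Appendix~\ref{app:approx}). For bounded hazards, Theorem~\ref{thm:average} shows that $\theta^*=\theta$ only if $h_0$ does not depend on $z$.
\end{remark}

\begin{remark}
We do not use Theorem 1 of \citet{knudsen}, according to which the conditional and marginal Markov properties of the hazard together force additivity. For irreversible treatments that statement needs a qualification. If the hazard under treatment depends on time only, the marginal hazard is Markov however the untreated hazard depends on $z$. The equality condition in Theorem~\ref{thm:average} holds for reversible and irreversible treatments alike.
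\end{remark}

\section{Marginal structural Cox models and survival contrasts}
\label{sec:msm}

Consider now an observational study in which treatments $A_0,A_1,\dots$ are decided at times $0=v_0<v_1<\cdots$, on the basis of measured covariates $L_0,L_1,\dots$ that may be affected by earlier treatment. A Cox MSM is fitted with the stabilized weights
\[
 \prod_{k:\,v_k\le t}\frac{Q(A_k\mid A_0,\dots,A_{k-1})}{P(A_k\mid A_0,\dots,A_{k-1},L_0,\dots,L_k,T>v_k)},
\]
where $Q$ is a treatment law chosen by the analyst. Assume consistency, sequential exchangeability and positivity, and that censoring is independent or removed by weighting. The weighted risk sets and event counts then have the expectations they would have in a trial that draws treatment from $Q$, independently of the potential outcomes \citep{robins,hernan00}. The limiting weighted score is therefore \eqref{eq:score} for that trial.

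It is known that the estimand of a misspecified MSM depends on $Q$ \citep{neugebauer}. Theorem~\ref{thm:main} identifies the choices of $Q$ that make it conservative. In the following corollary, $Z$ is any baseline variable, measured or not, and $\lambda^{\bar a}(t\mid z)$ is the hazard of $T^{\bar a}$ given $Z=z$.

\begin{corollary}
\label{cor:msm}
Suppose that the numerator has the form $Q(A_k\mid A_{k-1})$, where
\[
 Q(A_k=1\mid A_{k-1}=1)\ge Q(A_k=1\mid A_{k-1}=0)\quad\text{for all }k\ge1.
\]
Let $\theta_-\le1\le\theta_+$. If
\[
 \theta_-\lambda^{\bar b}(t\mid z)\le\lambda^{\bar a}(t\mid z)\le\theta_+\lambda^{\bar b}(t\mid z)
 \quad\text{whenever }a(t-)=1\text{ and }b(t-)=0,
\]
then the limit of the weighted Cox hazard ratio lies in $[\theta_-,\theta_+]$. Each bound holds separately.
\end{corollary}

This follows from Theorem~\ref{thm:main}, because $h_1$ and $h_0$ are averages of the hazards being compared. Without carry-over, the hypothesis just says that the individual causal hazard ratios lie in $[\theta_-,\theta_+]$. The lower bound also applies with carry-over: if every strategy gives each individual a hazard between $\theta_-$ and 1 times their never-treat hazard, then $\theta^*\ge\theta_-$. The weights change only through their numerator, and the denominator must still account for the full history.

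For a monotone Markov treatment, the direction of the Cox hazard ratio also has a meaning that involves neither frailty nor hazards. Let $S_a(t)$ be the probability of surviving to time $t$ under the randomized strategy that draws the treatment path from its law conditional on $A(t)=a$. Both $S_0(t)$ and $S_1(t)$ refer to the whole baseline population. For an irreversible treatment, $S_0(t)$ is survival under never-treat, and $S_1(t)$ is survival under initiation at a random time no later than $t$.

\begin{proposition}
\label{prop:survival}
Let the treatment be monotone Markov and let $c_0=c_1=c$. Put
\[
 W(t)=P(C>t)\,\pi_0(t)\pi_1(t)\{S_1(t)-S_0(t)\}.
\]
Then
\begin{equation}
\label{eq:survival}
 -U(1)=W(\tau)+\sum_{v\in\mathcal T}(1-d_v)W(v-)+\int_0^\tau\Big(\gamma_{01}+\gamma_{10}+c+\frac ny\Big)W\d t.
\end{equation}
The two strategies can be coupled so that the one defining $S_1(t)$ prescribes treatment whenever the other does. In particular, if $P(T^{\bar a}>t)\ge P(T^{\bar b}>t)$ for all $t$ whenever $\bar a\ge\bar b$ pointwise, then $\theta^*\le1$. The reverse ordering gives $\theta^*\ge1$.
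\end{proposition}

Thus $-U(1)$ is a combination, with non-negative weights, of causal survival differences between more and less treatment. This holds under arbitrary carry-over.

\section{Consequences of other switching patterns}
\label{sec:fail}

Our proof that the Markov property is necessary in Theorem~\ref{thm:main} uses a hazard with carry-over. One might hope that excluding carry-over would at least secure the direction of the effect for all treatment processes. It does not, but it weakens the requirement to the following form of positive dependence, in the spirit of \citet{lehmann}.

\begin{definition}[Persistent treatment]
The treatment is \emph{persistent} if, for $a\in\{0,1\}$, all $k\ge1$ and all $0\le s_1<\dots<s_k<t\le\tau$,
\[
 P(A(s_1)=\dots=A(s_k)=A(t)=a)\ge P(A(s_1)=\dots=A(s_k)=a)\,P(A(t)=a).
\]
\end{definition}

Monotone Markov treatments are persistent. So are mixtures of persistent treatments with a common $\pi(t)$, which need not be Markov. A design that treats each subject in exactly one of several periods is not persistent.

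\begin{theorem}
\label{thm:sign}
For a given law of the treatment process, the following statements are equivalent:
\begin{enumerate}
 \item The treatment is persistent.
 \item In every outcome model with no carry-over and $c_0=c_1$, $h_1\le h_0$ implies $\theta^*\le1$, and $h_1\ge h_0$ implies $\theta^*\ge1$.
\end{enumerate}
If persistence fails for $a=1$, there is a model with bounded hazards, no carry-over and no censoring in which $h_1=\theta h_0$ for a constant $\theta<1$, and yet $\theta^*>1$ and $R_1(\tau)>R_0(\tau)$. The symmetric statement holds for $a=0$.
\end{theorem}

We illustrate the possible failures with three examples. Each has two periods of unit length, no censoring and no carry-over. The calculations are in Appendix~\ref{app:examples}.

\emph{Wrong direction.} Half of the subjects are treated in the first period only, and the other half in the second period only. One tenth of the population has hazard $m$ in the first period if untreated, and hazard zero otherwise. The rest have hazard zero in the first period and $m$ in the second, whatever their treatment. Treatment harms no one, but $\theta^*$ tends to approximately $1.23$ as $m\to\infty$. The subjects it saved in the first period end up in the untreated risk set, where they have a low hazard.

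\emph{Exaggeration.} Take the standard model with hazard $\varepsilon Z\theta^{a(t-)}$, where $\theta<1$ and $Z$ is Gamma distributed. Use the same crossover, but let fewer than half of the subjects be treated first. Then $\theta^*<\theta$ for all sufficiently small $\varepsilon>0$. Ordinary multiplicative frailty can therefore bias the effect of a time-varying treatment \emph{away} from the null.

\emph{More than two levels.} Half of the subjects are never treated, and the rest receive dose 1 in the first period and dose 2 in the second. This process is Markov and preserves the order of the doses. Half of the population has hazard zero. The other half has hazard $m$, except that any positive dose reduces it to zero in the first period. For large $m$, a Cox model that is linear in the current dose has a positive coefficient. The restriction to binary treatments is thus needed.

\section{Discussion}
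\label{sec:discussion}

A current-treatment Cox model need not be correctly specified to support a causal conclusion. If the treatment is monotone Markov, unmeasured frailty can hide an effect, but it cannot push the hazard ratio outside the range spanned by 1 and the frailty-specific ratios. For any other binary treatment process, it can. The analyst can therefore obtain this guarantee from a condition on treatment decisions, which are observed, in place of a condition on frailty. For irreversible treatments the condition is automatic. For reversible treatments in a Cox MSM, it suggests letting the numerator of the weights depend on time and the most recent treatment only. A numerator that uses more of the history may give less variable weights, but gives up the guarantee of Theorem~\ref{thm:main}.

The results do not turn the fitted curves into always-treat and never-treat survival curves. The example of \citet{knudsen} has an irreversible treatment and is covered by Theorem~\ref{thm:main}, yet the distance between the curves overstates the always-treat benefit. The model is conservative relative to frailty-specific rate ratios, and their warning about absolute risks remains in force. Likewise, a hazard ratio close to 1 is not evidence that individual effects are small.

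The bounds of Theorem~\ref{thm:main} extend to stratified Cox models when treatment is monotone Markov within each stratum, since the scores add. We have not treated regression adjustment for other covariates, or competing events that are affected by treatment. Finally, if carry-over is ruled out, the class of treatment processes that preserve both the direction and the bound on the magnitude contains the monotone Markov processes and is contained in the persistent ones. We have not determined that class exactly.

\begin{thebibliography}{99}
\small
\bibitem[Aalen et al.(2015)]{aalen} Aalen, O. O., Cook, R. J., \& R{\o}ysland, K. (2015). Does Cox analysis of a randomized survival study yield a causal treatment effect? \emph{Lifetime Data Analysis}, 21, 579--593.
\bibitem[Andersen et al.(1993)]{abgk} Andersen, P. K., Borgan, {\O}., Gill, R. D., \& Keiding, N. (1993). \emph{Statistical models based on counting processes}. Springer.
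\bibitem[Bifenzi and Jacqmin-Gadda(2026)]{bifenzi} Bifenzi, A., \& Jacqmin-Gadda, H. (2026). Built-in selection bias in proportional hazards models with omitted covariates: Simulation evidence and alternative approaches. arXiv:2606.19982.
\bibitem[Bretagnolle and Huber-Carol(1988)]{bretagnolle} Bretagnolle, J., \& Huber-Carol, C. (1988). Effects of omitting covariates in Cox's model for survival data. \emph{Scandinavian Journal of Statistics}, 15, 125--138.
\bibitem[Cox(1972)]{cox} Cox, D. R. (1972). Regression models and life-tables. \emph{Journal of the Royal Statistical Society B}, 34, 187--220.
\bibitem[Datta and Satten(2001)]{datta} Datta, S., \& Satten, G. A. (2001). Validity of the Aalen-Johansen estimators of stage occupation probabilities and Nelson-Aalen estimators of integrated transition hazards for non-Markov models. \emph{Statistics \& Probability Letters}, 55, 403--411.
\bibitem[de Chaisemartin and D'Haultf{\oe}uille(2020)]{chaisemartin} de Chaisemartin, C., \& D'Haultf{\oe}uille, X. (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \emph{American Economic Review}, 110, 2964--2996.
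\bibitem[Gail et al.(1984)]{gail} Gail, M. H., Wieand, S., \& Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika}, 71, 431--444.
\bibitem[Hardy et al.(1952)]{hardy} Hardy, G. H., Littlewood, J. E., \& P\'olya, G. (1952). \emph{Inequalities} (2nd ed.). Cambridge University Press.
\bibitem[Henderson and Oman(1999)]{henderson} Henderson, R., \& Oman, P. (1999). Effect of frailty on marginal regression estimates in survival analysis. \emph{Journal of the Royal Statistical Society B}, 61, 367--379.
\bibitem[Hern\'an(2010)]{hernan10} Hern\'an, M. A. (2010). The hazards of hazard ratios. \emph{Epidemiology}, 21, 13--15.
\bibitem[Hern\'an et al.(2000)]{hernan00} Hern\'an, M. A., Brumback, B., \& Robins, J. M. (2000). Marginal structural models to estimate the causal effect of zidovudine on the survival of HIV-positive men. \emph{Epidemiology}, 11, 561--570.
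\bibitem[Knudsen et al.(2025)]{knudsen} Knudsen, M. B., Gabriel, E. E., Martinussen, T., Rytgaard, H. C. W., \& Sj\"olander, A. (2025). On the limitations of causal inference with current-treatment Cox models. arXiv:2504.01524.
\bibitem[Lehmann(1966)]{lehmann} Lehmann, E. L. (1966). Some concepts of dependence. \emph{Annals of Mathematical Statistics}, 37, 1137--1153.
\bibitem[Lin and Wei(1989)]{linwei} Lin, D. Y., \& Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. \emph{Journal of the American Statistical Association}, 84, 1074--1078.
\bibitem[Mantel and Byar(1974)]{mantel} Mantel, N., \& Byar, D. P. (1974). Evaluation of response-time data involving transient states: An illustration using heart-transplant data. \emph{Journal of the American Statistical Association}, 69, 81--86.
\bibitem[Martinussen et al.(2020)]{martinussen} Martinussen, T., Vansteelandt, S., \& Andersen, P. K. (2020). Subtleties in the interpretation of hazard contrasts. \emph{Lifetime Data Analysis}, 26, 833--855.
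\bibitem[Neugebauer and van der Laan(2007)]{neugebauer} Neugebauer, R., \& van der Laan, M. (2007). Nonparametric causal effects based on marginal structural models. \emph{Journal of Statistical Planning and Inference}, 137, 419--434.
\bibitem[Post et al.(2022)]{post} Post, R. A. J., van den Heuvel, E. R., \& Putter, H. (2022). The built-in selection bias of hazard ratios formalized. arXiv:2210.16550.
\bibitem[Robins(2000)]{robins} Robins, J. M. (2000). Marginal structural models versus structural nested models as tools for causal inference. In \emph{Statistical models in epidemiology, the environment, and clinical trials} (pp.\ 95--133). Springer.
\bibitem[Simon and Makuch(1984)]{simon} Simon, R., \& Makuch, R. W. (1984). A non-parametric graphical representation of the relationship between survival and the occurrence of an event. \emph{Statistics in Medicine}, 3, 35--44.
\bibitem[Sj\"olander(2020)]{sjolander} Sj\"olander, A. (2020). A cautionary note on extended Kaplan-Meier curves for time-varying covariates. \emph{Epidemiology}, 31, 517--522.
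\bibitem[Snapinn et al.(2005)]{snapinn} Snapinn, S. M., Jiang, Q., \& Iglewicz, B. (2005). Illustrating the impact of a time-varying covariate with an extended Kaplan-Meier estimator. \emph{The American Statistician}, 59, 301--307.
\bibitem[Struthers and Kalbfleisch(1986)]{struthers} Struthers, C. A., \& Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. \emph{Biometrika}, 73, 363--369.
\bibitem[van Erven and Harremo\"es(2014)]{erven} van Erven, T., \& Harremo\"es, P. (2014). R\'enyi divergence and Kullback-Leibler divergence. \emph{IEEE Transactions on Information Theory}, 60, 3797--3820.
\bibitem[Willems(1972)]{willems} Willems, J. C. (1972). Dissipative dynamical systems, part I: General theory. \emph{Archive for Rational Mechanics and Analysis}, 45, 321--351.
\end{thebibliography}

\appendix

\section{Results for monotone Markov treatments}

\subsection{An inequality for switching}

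For $q>1$ and $0<x<1$, let $f(x)=x^q(1-x)^{1-q}$. Direct differentiation gives
\begin{equation}
\label{eq:f}
 f'(x)=x^{q-1}(1-x)^{-q}(q-x)>0,\qquad\frac{f''(x)}{f'(x)}=\frac{q(q-1)}{x(1-x)(q-x)}>0.
\end{equation}

\begin{lemma}
\label{lem:switch}
Let $X$ take values in a compact subset of $(0,1)$, and define $m$ by $f(m)=Ef(X)$. Then
\[
 E[\{f'(X)-f'(m)\}(a-X)]\le0\qquad\text{for }a\in\{0,1\}.
\]
\end{lemma}

The lemma would follow from convexity of the mean $X\mapsto f^{-1}(Ef(X))$. The classical criterion for this is concavity of $f'/f''$ \citep[section 3.16]{hardy}, which holds here only for $q\ge2$. We give a direct argument for all $q>1$.

\begin{proof}
Put $k_a(x)=(a-x)f''(x)/f'(x)$ and
\[
 \psi(x)=\{f'(x)-f'(m)\}(a-x)-k_a(m)\{f(x)-f(m)\}.
\]
The second term has mean zero at $x=X$, so it suffices to show that $\psi\le0$. Since $\psi(m)=0$, this follows if
\begin{equation}
\label{eq:psi}
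 \frac{\psi'(x)}{f'(x)}=k_a(x)-k_a(m)+\frac{f'(m)}{f'(x)}-1
\end{equation}
has the sign of $m-x$.

For $a=0$, both $k_0(x)=-q(q-1)/\{(1-x)(q-x)\}$ and $1/f'(x)$ are decreasing, which gives the claim.

For $a=1$, let $o(x)=x/(1-x)$ and $j(x)=(1-x)/(q-x)$. The function $o$ is increasing, and $j$ is decreasing with values in $(0,1)$. By \eqref{eq:f}, $f'=o^{q-1}/j$ and $k_1(x)=(q-1)/x+1-j(x)$. Hence \eqref{eq:psi} equals
\[
 (q-1)\Big(\frac1x-\frac1m\Big)+\{j(x)-j(m)\}\Big(\frac1{j(m)}-1\Big)
 +\frac{j(x)}{j(m)}\bigg\{\Big(\frac{o(m)}{o(x)}\Big)^{q-1}-1\bigg\}.
\]
Each of the three terms has the sign of $m-x$.
\end{proof}

\subsection{Frailty imbalance among those at risk}

Let the treatment be monotone Markov. For fixed $z$, we have $u_a(t,z)=E\{I(A(t)=a)\mathcal S(t)\}$, where
\[
 \mathcal S(t)=\exp\Big(-\int_0^t\{\lambda(s\mid\bar A(s),z)+c_{A(s-)}(s)\}\d s\Big)
\]
is continuous and adapted. Apply the product rule and replace the jumps of $A$ by their compensator. Between visits this gives the forward equations
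\begin{equation}
\label{eq:forward}
\begin{aligned}
 u_0'&=-\gamma_{01}u_0+\gamma_{10}u_1-c_0u_0-h_0u_0,\\
 u_1'&=\phantom{-}\gamma_{01}u_0-\gamma_{10}u_1-c_1u_1-h_1u_1.
\end{aligned}
\end{equation}
At a visit, the row vector $(u_0,u_1)$ is multiplied by the transition matrix. Such equations hold for rates without a Markov assumption on the death hazard \citep{datta}. The Markov property of the treatment is what makes the switching coefficients free of $z$.

Suppose for now that $\kappa$ is bounded. Fix $\theta\in(0,1)$ and $q=1/(1-\theta)$, so that $(q-1)/q=\theta$. Let $\rho_a=u_a/y_a$ be the density of the frailty in risk set $a$, relative to its baseline distribution. Suppressing the arguments $(t,Z)$, put
\[
 J=E(u_1^qu_0^{1-q}),\qquad
 \xi=\frac1q\log E(\rho_1^q\rho_0^{1-q})=\frac1q\log J-\log y_1+\theta\log y_0.
\]
Thus $\xi$ is $\theta$ times the R\'enyi divergence of order $q$ between the risk sets \citep{erven}. By Jensen's inequality, $\xi\ge0$, with equality exactly when $\rho_0=\rho_1$ almost surely. Equation \eqref{eq:V} can be written as
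\begin{equation}
\label{eq:V2}
 \log(1+V/y_1)-\theta\log(1-V/y_0)=\xi.
\end{equation}
It has a unique solution $V\in[0,y_0)$, which is a smooth function of $(y_0,y_1,\xi)$. This function is non-decreasing in $y_0$ and in $y_1$, and vanishes exactly when $\xi=0$. Finally, define $\bar y_1=y_1+V$, $\bar y_0=y_0-V$, $\bar p=\bar y_1/y$ and
\begin{equation}
\label{eq:omega}
 w=\frac{\bar y_0\bar y_1}{\bar y_0+\theta\bar y_1},\qquad
 \nu=\frac{u_1^qu_0^{1-q}}{J},\qquad
 \omega=w\nu,\qquad
 D=E\{\nu(h_1-\theta h_0)\}.
\end{equation}
In Theorem~\ref{thm:average}, $\omega$ is evaluated at $\theta=\theta^*$.

\begin{lemma}
\label{lem:balance}
If the treatment is monotone Markov and $\kappa$ is bounded, then
\begin{align}
 R_1(t)-\theta R_0(t)&\ge\xi(t)+\int_0^tD\d s,\label{eq:balanceKM}\\
 U(\theta)&\ge V(\tau)+\int_0^\tau n\{g_\theta(\bar p)-g_\theta(p)\}\d t+\int_0^\tau wD\d t.\label{eq:balanceCox}
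\end{align}
\end{lemma}

\begin{proof}
For some constant $K$, we have $\pi_a(t)\e^{-Kt}\le u_a(t,z)\le\pi_a(t)$. Hence $\e^{-Kt}\le\rho_a\le\e^{Kt}$, so $\xi(t)\to0$ as $t\downarrow0$. By \eqref{eq:V2}, $V\le y_1(\e^\xi-1)$ also tends to zero.

On any interval $[t_0,\tau]$ with $t_0>0$, Assumption~\ref{ass:treatment} implies that $\pi_a$, and thus $u_a$, is bounded away from zero. Between visits, $u_a$ is Lipschitz in $t$, uniformly in $z$. We may therefore differentiate under the expectations for almost all $t$, and $\xi$ and $V$ are Lipschitz between visits. Their derivatives are linear in $(u_0',u_1')$. We compute separately the contributions of the three types of terms in \eqref{eq:forward}, denoting each contribution by a dot.

\emph{Censoring.} The densities $\rho_a$ are unchanged, so $\dot\xi=0$. Both $y_a$ are non-increasing, so $\dot V\le0$.

\emph{Switching.} Here
\[
 \dot\rho_1=\gamma_{01}\frac{y_0}{y_1}(\rho_0-\rho_1),\qquad
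 \dot\rho_0=\gamma_{10}\frac{y_1}{y_0}(\rho_1-\rho_0).
\]
The pair $(\rho_0,\rho_1)$ thus moves along a non-negative combination of the directions towards $(\rho_0,\rho_0)$ and $(\rho_1,\rho_1)$. At both of these points, the jointly convex functional $E(\rho_1^q\rho_0^{1-q})$ takes its minimum value 1. Hence $\dot\xi\le0$.

To handle $V$, let $X=u_1/(u_0+u_1)$, and let $\tilde E$ denote expectation with respect to the frailty density $(u_0+u_1)/y$. Then $p=\tilde EX$, equation \eqref{eq:V} reads $f(\bar p)=\tilde Ef(X)$, and $V=y(\bar p-\tilde EX)$. Switching leaves $u_0+u_1$, and hence $y$ and $\tilde E$, unchanged, while $\dot X=\gamma_{01}(1-X)+\gamma_{10}(0-X)$. Therefore
\[
 \dot V=\frac{y}{f'(\bar p)}\tilde E\big[\{f'(X)-f'(\bar p)\}\dot X\big]\le0
\]
by Lemma~\ref{lem:switch}.

\emph{Deaths.} Here $\dot u_a=-h_au_a$, $\dot y_a=-n_a$ and $\dot J/(qJ)=-D$. It follows that
\[
 \dot\xi=r_1-\theta r_0-D.
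\]
Differentiating $\log\bar y_1-\theta\log\bar y_0=q^{-1}\log J$ gives
\[
 \frac{\dot V-n_1}{\bar y_1}+\theta\frac{\dot V+n_0}{\bar y_0}=-D,
 \qquad\text{that is,}\qquad
 \dot V=n_1-n\,g_\theta(\bar p)-wD.
\]

It remains to consider a visit $v$. Let $\alpha_{01}$ and $\alpha_{10}$ be the switching probabilities, so that $d_v=1-\alpha_{01}-\alpha_{10}$. If $d_v=1$, nothing changes. If $d_v=0$, then $\rho_0=\rho_1$ after the visit, so $\xi(v)=V(v)=0$. If $0<d_v<1$, the visit has the same effect as one time unit of pure switching with intensities $\gamma_{ab}=-\alpha_{ab}\log(d_v)/(1-d_v)$. In all cases, neither $\xi$ nor $V$ increases.

We have shown that $\xi$ and $V$ have no upward jumps, and that almost everywhere
\begin{equation}
\label{eq:diff}
 \xi'\le r_1-\theta r_0-D,\qquad V'\le n_1-n\,g_\theta(\bar p)-wD.
\end{equation}
Integrate from $t_0$, let $t_0\downarrow0$, and compare with \eqref{eq:score}.
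\end{proof}

\subsection{Proof of sufficiency in Theorem~\ref{thm:main}}

\begin{proof}[Proof of $1\implies2$ and $1\implies3$]
Suppose that $h_1\ge\theta h_0$ with $\theta<1$, and first that $\kappa$ is bounded. Then $D\ge0$. Since $\bar p\ge p$ and $g_\theta$ is increasing, Lemma~\ref{lem:balance} gives
\begin{equation}
\label{eq:conclusion}
 U(\theta)\ge0,\qquad R_1(t)\ge\theta R_0(t)\quad\text{for all }t\le\tau.
\end{equation}

For general $\kappa$, apply this to the subpopulation with $\kappa(Z)\le m$, for $m$ at least some $m_0$ with $P(\kappa(Z)\le m_0)>0$. The functions $u_a$ and $h_a$ are unchanged, and the corresponding $y_a$ and $n_a$ converge pointwise as $m\to\infty$. Since $\pi_a(t)\e^{-(\kappa(z)+K)\tau}\le u_a(t,z)\le\pi_a(t)$, where $K$ bounds the censoring hazards, the subpopulation rates are bounded by
\[
 E\kappa(Z)\big/E\{\e^{-(\kappa(Z)+K)\tau}I(\kappa(Z)\le m_0)\}.
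\]
This also bounds the absolute value of the integrand in \eqref{eq:score}. Dominated convergence gives \eqref{eq:conclusion}.

If $h_1\ge h_0$, then \eqref{eq:conclusion} holds for all $\theta<1$, and by continuity for $\theta=1$. As $U$ is strictly decreasing, the lower bounds follow. Exchanging the treatment labels preserves the monotone Markov property and replaces $U(\theta)$ by $-U(1/\theta)$. This gives the upper bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:average}}

\begin{proof}
Take $\theta=\theta^*$ in \eqref{eq:balanceCox}. The left-hand side is zero, and the first two terms on the right are non-negative. Hence
\[
 \int_0^\tau E\{\omega(h_1-\theta^*h_0)\}\d t=\int_0^\tau wD\d t\le0.
\]
The denominator of $\bar\theta$ is positive because $\theta^*<\infty$, so $\bar\theta\le\theta^*$.

Suppose that equality holds. Then $\int n\{g_\theta(\bar p)-g_\theta(p)\}\d t=0$, so at almost every $t$ either $V=0$ or $n=0$. On the set where $V=0$, we have $V'=0$ almost everywhere. Where $n=0$, both $h_a(t,Z)$ vanish almost surely, and \eqref{eq:diff} gives $V'\le0$. Since $V(0+)=0$ and $V$ has no upward jumps, $V$ is identically zero. By right-continuity it follows that, for almost all $z$, $\rho_0(t,z)=\rho_1(t,z)$ for all $t>0$. The switching terms in the equations for $\rho_a$ then vanish, leaving $\rho_a'=-(h_a-r_a)\rho_a$. Consequently $h_1-h_0=r_1-r_0$ almost everywhere, which is a function of $t$ alone.

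Conversely, suppose that $h_1-h_0$ is a function of $t$ alone. The functions $u_a(t,z)\exp(\int_0^th_0(s,z)\d s)$ then solve a linear system whose coefficients and initial values do not depend on $z$. Hence $\rho_0=\rho_1=\nu$, $V=0$ and $D=r_1-\theta^*r_0$. By \eqref{eq:score}, $\int wD\d t=U(\theta^*)=0$, so $\bar\theta=\theta^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:survival}}

\begin{proof}
We have $y_a(t)=P(C>t)\pi_a(t)S_a(t)$, so $W=y_1-\pi y$. Average \eqref{eq:forward} over $Z$ and use $\pi'=\gamma_{01}(1-\pi)-\gamma_{10}\pi$. This gives
\[
 W'=-(\gamma_{01}+\gamma_{10}+c)W-(n_1-\pi n),\qquad W(v)=d_vW(v-),\qquad W(0)=0.
\]
The integrand of $U(1)$ is $n_1-pn=(n_1-\pi n)-nW/y$. Substituting and integrating yields \eqref{eq:survival}.

For the coupling, take a finite grid in $(0,t]$ containing $t$. Read backwards along the grid, $A$ is a binary Markov chain in which consecutive values have non-negative covariance. Each backward transition is therefore at least as likely to lead to 1 from 1 as from 0. Using common uniform variables, the chains started from $A(t)=1$ and $A(t)=0$ stay ordered. Let the grids increase to a countable dense set $\mathcal D$. By compactness of $\{0,1\}^{\mathcal D}\times\{0,1\}^{\mathcal D}$, these couplings have a weak limit point, which is ordered and has the required marginals. Right-continuity extends the order to $[0,t]$.

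If survival is non-decreasing in the treatment path, the coupling gives $S_1(t)\ge S_0(t)$. Then $W\ge0$ and $U(1)\le0$ by \eqref{eq:survival}. The reverse case is the same.
\end{proof}

\section{Results for general treatment processes}

\subsection{An approximation lemma}
\label{app:approx}

Without censoring, the estimands can be written as
\begin{equation}
\label{eq:expect}
 U(\theta)=E[I(T\le\tau)\{A(T)-g_\theta(p(T))\}],\qquad
 R_a(\tau)=E\bigg\{\frac{I(T\le\tau,A(T)=a)}{y_a(T)}\bigg\}.
\end{equation}
These formulas also make sense when $T$ is determined by the frailty and the treatment path, so that no conditional hazard exists.

\begin{lemma}
\label{lem:approx}
Let $T_m$ and $T$ be death times with values in $[t_0,\infty]$, where $t_0>0$, defined on the same probability space as $A$. Suppose that $T_m\to T$ almost surely, that $T$ has no finite atoms, and that $A$ is almost surely continuous at $T$ when $T\le\tau$. Suppose also that the risk sets $y_0,y_1$ of $T$ are bounded away from zero on $[t_0,\tau]$. Then the quantities \eqref{eq:expect} for $T_m$ converge to those for $T$.
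\end{lemma}

\begin{proof}
Since $T$ has no finite atoms, $P(I(T_m>t)\ne I(T>t))\to0$ uniformly in $t\le\tau$. The risk sets of $T_m$ thus converge uniformly to $y_0,y_1$, which are continuous outside $\mathcal T$. The integrands in \eqref{eq:expect} are therefore eventually bounded, and they converge almost surely.
\end{proof}

To verify Remark~\ref{rem:sharp}, take no censoring, let $Z$ be uniform on $(\tau/2,3\tau/2)$, and let $h_0(t,z)=m^2I(z<t\le z+1/m)$ and $h_1=\theta h_0$. Then $T_m\to Z$, which is independent of $A$, so the limiting score has root 1. Fix $\vartheta\in(\theta,1)$. By Lemma~\ref{lem:approx}, $U(\vartheta)>0$ for large $m$. For $h_0\equiv1$ and $h_1\equiv\theta$, we have $\theta^*=\theta$ and $U(\vartheta)<0$. Since $U(\vartheta)$ varies continuously when we interpolate linearly between these two hazards, some intermediate model has $\theta^*=\vartheta$.

\subsection{Proof of Theorem~\ref{thm:sign}}

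\begin{proof}
$1\implies2$: By symmetry, suppose that $h_1\le h_0$. Given $Z$, let $T_1$ have hazard $h_1(t,Z)$, and let $\Pi$ be an independent Poisson process with intensity $h_0(t,Z)-h_1(t,Z)$. We can take $\mathcal Z=(Z,T_1,\Pi,C)$ independent of $A$, and let $T$ be the minimum of $T_1$ and the first $s\in\Pi$ with $A(s)=0$. This gives the correct conditional hazard. Almost surely,
\[
 Y(t)=I(T_1\wedge C>t)\prod_{s\in\Pi,\,s<t}A(s).
\]
By persistence, $A(t)$ and $Y(t)$ have non-negative covariance given $\mathcal Z$. Since $E(A(t)\mid\mathcal Z)=\pi(t)$, it follows that $p(t)\ge\pi(t)$. Writing $N=I(T\le C\wedge\tau)$, we obtain
\[
 U(1)=E[N\{A(T)-p(T)\}]\le E[N\{A(T)-\pi(T)\}].
\]
Condition on $\mathcal Z$. Let $B$ be the event that $A(s)=1$ at all points $s\in\Pi$ before $T_1\wedge C\wedge\tau$, and let $b$ be its conditional probability. Outside $B$, the subject is observed to die untreated at one of these points $s$, and $\pi(s)\ge b$. This contributes at most $-b(1-b)$ to the last expectation. On $B$, the contribution is zero if $T_1>C\wedge\tau$. Otherwise it is the conditional covariance
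\[
 E[\{I(B)-b\}A(T_1)\mid\mathcal Z]\le b(1-b).
\]
Hence $U(1)\le0$ and $\theta^*\le1$.

$2\implies1$: It suffices to prove the final assertion of the theorem for $a=1$. Suppose that $\cov(\prod_jA(s_j),A(t))<0$. By right-continuity, and because $\tau$ is not a visit time, we may assume that $s_1>0$ and $t<\tau$. Let $\zeta$ be uniform on $(0,\delta)$ and independent of $A$, and put
\[
 \phi=\frac1\delta\int_0^\delta\prod_jA(s_j+x)\d x,\qquad\mu_a(s)=E(\phi\mid A(s)=a).
\]
Fix $\delta$ so small that the intervals of length $2\delta$ starting at $s_1,\dots,s_k,t$ are disjoint and contained in $(0,\tau)$, and that $\mu_0(s)-\mu_1(s)\ge\eta>0$ for $s\in[t,t+\delta]$. This is possible by right-continuity. Let $b>0$ be a lower bound for $\pi_0$ and $\pi_1$ on $[s_1,\tau]$.

Consider a population with three types, assigned independently of $(A,\zeta)$. A fraction $\varepsilon<1/2$ never dies. Another fraction $\varepsilon$ dies at the first of the times $s_j+\zeta$ at which it is untreated, if there is one, and otherwise never. The remaining fraction $1-2\varepsilon$ dies at $t+\zeta$.

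Before time $t$, at most a fraction $\varepsilon$ dies, and $y_a\ge b/2$ on $[s_1,t)$. These deaths contribute at least $-\varepsilon$ to $U(1)$ and at least $-2\varepsilon/b$ to $R_1(\tau)-R_0(\tau)$. For $s\in[t,t+\delta]$, let $x(s)$ be the surviving mass of the third type, which decreases from $1-2\varepsilon$ to 0. Then
\[
 y_a=\pi_a(x+\varepsilon+\varepsilon\mu_a),\qquad n_a=\pi_a|x'|,
\]
and therefore
\[
 r_1-r_0\ge\frac{\varepsilon\eta|x'|}{(x+2\varepsilon)^2},\qquad
 n_1-np=\frac{\pi_0\pi_1\varepsilon(\mu_0-\mu_1)|x'|}{y}\ge\frac{b^2\varepsilon\eta|x'|}{x+2\varepsilon}.
\]
Integration gives
\[
 R_1(\tau)-R_0(\tau)\ge\eta\Big(\frac12-\varepsilon\Big)-\frac{2\varepsilon}b,\qquad
 U(1)\ge b^2\eta\varepsilon\log\frac1{2\varepsilon}-\varepsilon.
\]
Fix $\varepsilon$ so small that both bounds are positive.

We now approximate this population by one with a common hazard ratio. Let $Z$ consist of the type and $\zeta$. For the second type, set $h_0=m^2$ on the intervals $(s_j+\zeta,s_j+\zeta+1/m]$. For the third type, set $h_0=m^4$ on $(t+\zeta,t+\zeta+1/m]$. In all other cases set $h_0=0$, and let $h_1=m^{-2}h_0$ throughout. Almost surely, $A$ is constant on each of these intervals for large $m$. For the second type, the cumulative hazard over an interval is then $m$ if untreated and $1/m$ if treated. For the third type it is at least $m$. Generating all $T_m$ from one exponential variable, we get $T_m\to T$ almost surely. The first type ensures that $y_a\ge\varepsilon b$ on $[s_1,\tau]$. Lemma~\ref{lem:approx} now gives $U(1)>0$ and $R_1(\tau)>R_0(\tau)$ for large $m$, although the individual hazard ratio is $m^{-2}<1$.
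\end{proof}

\subsection{Proof of necessity in Theorem~\ref{thm:main}}

\begin{proof}[Proof of $2\implies1$ and $3\implies1$]
If $\cov(A(s),A(t))<0$ for some $s<t$, then persistence fails for $a=1$. The model in Theorem~\ref{thm:sign} then violates both statements 2 and 3, with $\theta_-=\theta$ and $\theta_+=1$.

It remains to consider a treatment that is not Markov. For some $s<t$, the variable
\[
 \phi=E(A(t)\mid\mathcal F_s)-E(A(t)\mid A(s))
\]
is then not almost surely zero. Necessarily $s>0$, and we may take $t<\tau$ because $\tau$ is not a visit time. We have $|\phi|\le1$, $E(\phi\mid A(s))=0$ and $E\{\phi A(t)\}=E\phi^2>0$. In particular,
\[
 E(\phi\mid A(t)=1)>0>E(\phi\mid A(t)=0).
\]

Let $Z$ be 0 or 1 with equal probability, take no censoring, and let $\delta>0$ be small. Type 0 has hazard zero. Given the treatment path, type 1 has death density $(2-\phi)/(8\delta)$ on $(s,s+\delta]$, hazard $1/\delta$ on $(t,t+\delta]$, and hazard zero elsewhere. This defines a bounded hazard that depends only on past treatment.

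Let $\delta\downarrow0$. By right-continuity, $E(\phi\mid A(s+\delta x)=a)\to0$ uniformly in $x\in(0,1]$. For both values of $a$, it follows that
\[
 \delta h_a(s+\delta x,1)\to\frac1{4-x},\qquad\delta r_a(s+\delta x)\to\frac1{8-x}
\]
uniformly. On the second interval $h_0=h_1$ exactly, whereas
\[
 \delta r_a(t+\delta x)\to\frac{b_a\e^{-x}}{1+b_a\e^{-x}},\qquad b_a=\frac{6+E(\phi\mid A(t)=a)}8,
\]
and $b_1>b_0$. On both intervals, the risk sets converge uniformly to positive limits. Thus $U(\theta)$ and $R_1(\tau)-\theta R_0(\tau)$ converge to continuous functions of $\theta$ that are strictly positive at $\theta=1$. Choose $\theta_+>1$ at which both limits are still positive. For small $\delta$, condition \eqref{eq:range} holds with this $\theta_+$ and $\theta_-=1/\theta_+$, but $\theta^*>\theta_+$ and $R_1(\tau)>\theta_+R_0(\tau)$.
\end{proof}

\section{Calculations for the examples}
\label{app:examples}

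\emph{Wrong direction.} Let $m\to\infty$. In the first period, $y_1=1/2$ while $y_0$ decreases from $0.5$ to $0.45$. In the second period, $y_1=x/2$ and $y_0=(x+0.1)/2$, where $x$ decreases from $0.9$ to 0, and deaths are divided equally between the groups. Hence
\[
 U(\theta)\to-\frac\theta2\log\frac{1+\theta}{0.9+\theta}
 +\int_0^{0.9}\Big(\frac12-\frac{\theta x}{(1+\theta)x+0.1}\Big)\d x.
\]
At $\theta=1$ this equals $\frac12\log0.95+\frac1{40}\log19>0$, and the root is approximately $1.23$.

\emph{Exaggeration.} Let $Z$ have mean 1 and variance $\sigma^2>0$. Given the treatment path, the marginal hazard is $\varepsilon\theta^{A(t)}/\{1+\varepsilon\sigma^2H(t)\}$, where $H(t)=t-(1-\theta)\int_0^tA(s)\d s$. We use the two identities
\[
 E[Y(t)\theta^{A(t)}\{A(t)-g_\theta(p(t))\}]=0,\qquad
 \theta^a\{a-g_\theta(\pi)\}=\frac{\theta(a-\pi)}{1-(1-\theta)\pi},
\]
together with $p=\pi+O(\varepsilon)$. They give
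\[
 U(\theta)=\varepsilon^2\sigma^2\theta(1-\theta)\int_0^2\!\int_0^t\frac{\cov(A(s),A(t))}{1-(1-\theta)\pi(t)}\d s\d t+O(\varepsilon^3).
\]
If a fraction $\alpha$ is treated first, the double integral equals
\[
 \frac{\alpha(1-\alpha)}2\Big\{\frac1{1-(1-\theta)\alpha}-\frac1{1-(1-\theta)(1-\alpha)}\Big\},
\]
which is negative for $0<\alpha<1/2$. Thus $U(\theta)<0$ and $\theta^*<\theta$ for small $\varepsilon$.

\emph{More than two levels.} At coefficient zero, each death contributes its dose minus the mean dose in the risk set. Let $m\to\infty$. In the first period, all deaths occur at dose 0, the mean dose is $1/(2y)$, and $y$ decreases from 1 to $3/4$. In the second period, all deaths occur at dose 2, each contributes $1/(2y)$, and $y$ decreases from $3/4$ to $1/2$. The score tends to
\[
 -\tfrac12\log\tfrac43+\tfrac12\log\tfrac32=\tfrac12\log\tfrac98>0.
\]
Since the score is decreasing in the coefficient, its root is positive for large $m$.

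\end{document}
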